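\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tight Adaptivity Gaps for Multihypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner wants to identify one of $m$ states, with error probability at most $\delta$, by buying observations from noisy data sources. We determine, up to universal constants, how much more the learner may have to pay if all purchases are fixed in advance. The factor is $\Theta(m\min\{m,\sqrt{\ln(1/\delta)}\})$ relative to adaptive policies with a hard budget, and $\Theta(m\ln(1/\delta))$ relative to adaptive policies that are charged their expected cost. At constant error both factors are $\Theta(m)$, whatever the noise and the costs. We first construct instances that force these factors. We then express the error requirement as a covering problem and prove that greedy algorithms attain them. The analysis rests on an inequality that every accurate policy satisfies on every triple of states. As a consequence, in locally private testing of $m$ simple hypotheses with privacy parameter at most one, even full interaction reduces the number of users by a factor of only $O(m)$. This holds for every instance and every $\delta\le1/4$, and it is tight.
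\end{abstract}

\section{Introduction}
In active hypothesis testing, a learner chooses among several experiments in order to identify an unknown state \cite{chernoff}. The same model describes a server that collects compressed or privatized messages from users, since choosing an encoder amounts to choosing an experiment. An adaptive learner bases each choice on the earlier outcomes. This takes many rounds of communication, so one would often prefer to fix all experiments beforehand. The largest possible ratio between the costs of the two approaches is called the adaptivity gap.

For noiseless experiments the gap is of order $m$, the number of states: a decision tree with $m$ leaves has at most $m-1$ branching nodes, and one can perform all of their experiments. With noise, the size of the tree is no longer bounded in terms of $m$, and a single state can lead to very many different experiments. To our knowledge, the order of the gap in this setting has remained open, even at constant error probability. In this paper, we determine it for all $m\ge2$ and all error probabilities $\delta\le1/4$.

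\subsection{Related Work}
Ye, Mitra and Sundaram \cite{yms} study the a priori selection of data sources that each supply an infinite stream. They observe that the limiting Bayesian error under a state is governed by the set of states that remain observationally equivalent to it. The mass of the complementary set is a coverage function. By truncating and adding these functions over the possible true states, they obtain a submodular covering problem, to which the greedy algorithm of \cite{wolsey} applies. We take this idea from them. Their benchmark is the best a priori selection, whereas we charge for each observation and compare with the best adaptive policy. Greedy covering is also used for active testing in \cite{gkr,gjl}, and limited adaptivity for noiseless tests is studied in \cite{ggn}.

The gain from adaptivity has mostly been studied for a fixed instance as $\delta\to0$ \cite{nj,nav}. With a fixed number of observations, adaptivity does not improve the error exponent for two states \cite{hayashi,nav}, but it can for more \cite{nav}. Pensia, Jog and Loh \cite{pjl} asked about the corresponding question for the sample complexity of binary testing under communication constraints. Kazemi, Pensia and Jog \cite{kpj} showed that sequential interaction saves at most a constant factor for two hypotheses. Treating all pairs separately then bounds the gap by $O(m^2\ln m)$ at constant error.

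Under $\epsilon$-local privacy, $m$ hypotheses at minimum total variation distance $\alpha$ can be tested without interaction by $\tilde O(m/(\alpha^4\epsilon^2))$ users \cite{gopi}, or by $\tilde O(m^{3/2}/(\alpha^2\epsilon^2))$ users \cite{kprw}. Since even fully interactive protocols need $\Omega(1/(\alpha^2\epsilon^2))$ users \cite{jmnr}, the gap on any instance is $\tilde O(m^{3/2})$. Interaction is known to improve the minimax rate by a logarithmic factor \cite{paa}, and full interaction yields exponential savings for other tasks \cite{jmr}. We compare protocols instance by instance, and obtain the tight bound $O(m)$.

Several of our tools are borrowed. The two-state case of Lemma~\ref{lem:cert} is a form of the subadditivity of the squared Hellinger distance \cite{jayram,fkqr}. On its own, it would give a gap of $O(m\ln(m/\delta))$. The three-state case is what removes the factor $\ln m$ and produces the square root. The conclusion of Lemma~\ref{lem:spread} is a spreading constraint in the sense of \cite{enrs}, and counting over triples is familiar from hierarchical clustering \cite{dasgupta}.

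\subsection{Contributions}
First, we prove lower bounds of $\Omega(m\min\{m,\sqrt{\ln(1/\delta)}\})$ and $\Omega(m\ln(1/\delta))$ on the gaps for hard budgets and for expected costs, respectively (Theorem~\ref{thm:lower}). Next, we match both bounds with deterministic greedy algorithms, which do not need to know the adaptive policy (Theorems~\ref{thm:greedy}--\ref{thm:main}). When likelihood ratios are bounded by a constant, we show that both gaps are $O(m)$ uniformly in $\delta$. Finally, we show that the largest gain from sequential interaction is $\Theta(m)$ for one-bit messages at constant error, and $\Theta(m)$ for local privacy at every error level (Theorem~\ref{thm:channels}). The privacy result extends to full interaction (Theorem~\ref{thm:full}).

\subsection{Notation and Terminology}
We write $[n]=\{1,\dots,n\}$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal. For distributions $p$ and $q$, the Kullback--Leibler divergence is $\KL(p\|q)$, and the \emph{overlap} is $\sum_s\min\{p(s),q(s)\}$. The \emph{affinity} and the squared Hellinger distance are
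\[
\rho(p,q)\triangleq\sum_s\sqrt{p(s)q(s)},\qquad d(p,q)\triangleq1-\rho(p,q)=\tfrac12\|\sqrt p-\sqrt q\|_2^2 .
\]
For product distributions, the affinity is the product of the affinities, and the overlap is at least the product of the overlaps. Throughout, $0<\delta\le1/4$ and $L\triangleq\ln(1/\delta)$, so that $L\ge\ln4>1$.

\section{The Adaptivity Gap Problem}
Let $\Theta$ be a set of $m\ge2$ states, and let $[n]$ be a set of data sources. A query to source $i$ costs $h_i>0$. It returns an observation from a finite set, with distribution $\ell_i(\cdot|\theta)$ when the state is $\theta$. The costs and likelihoods are known, and likelihoods may be zero. We write $\rho_i(\theta,\theta')$ and $d_i(\theta,\theta')$ for the values of $\rho$ and $d$ on $\ell_i(\cdot|\theta)$ and $\ell_i(\cdot|\theta')$.

\begin{assumption}
Sources can be queried repeatedly, and each query returns a fresh observation that is independent of the past given the state. For all $\theta\ne\theta'$, some source has $d_i(\theta,\theta')>0$.
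\end{assumption}

A \emph{design} is a finite multiset $\I$ of sources. Its cost is $h(\I)=\sum_{i\in\I}h_i$, counted with multiplicity. We write $\I+i$ and $\I+\J$ for multiset sums. A \emph{policy} uses its past observations, and possibly randomization, either to choose the next query or to stop and output a state. A policy, or a design together with a decision rule, is \emph{$\delta$-accurate} if its error probability is at most $\delta$ under every state. We consider three benchmarks:
\begin{itemize}
\item $\OPT_{\rm pre}$ is the least cost of a $\delta$-accurate design;
\item $\OPT_{\rm bud}$ is the infimum of all $B$ such that some $\delta$-accurate policy spends at most $B$ on every run;
\item $\OPT_{\rm exp}$ is the infimum of all $B$ such that some $\delta$-accurate policy has expected cost at most $B$ under every state.
\end{itemize}
These satisfy $0<\OPT_{\rm exp}\le\OPT_{\rm bud}\le\OPT_{\rm pre}<\infty$.

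\begin{problem}\label{prob:gap}
(Adaptivity Gap) Determine, up to universal constants,
\[
\Gamma_{\rm bud}(m,\delta)\triangleq\sup\frac{\OPT_{\rm pre}}{\OPT_{\rm bud}}
\qquad\text{and}\qquad
\Gamma_{\rm exp}(m,\delta)\triangleq\sup\frac{\OPT_{\rm pre}}{\OPT_{\rm exp}},
\]
where the suprema range over all instances with $m$ states.
\end{problem}

\begin{remark}\label{rem:channels}
Suppose that users hold independent samples from a distribution $p_\theta$ on a finite set. Each user reports once, through a channel with finite output alphabet chosen from a prescribed family. Each channel is then a source of unit cost. Designs are non-interactive protocols, and policies with a hard budget are sequentially interactive protocols. The family may be infinite. Indeed, by Carath\'eodory's theorem, the $m$ error probabilities of a protocol are attained by a finite mixture of protocols that choose their channels deterministically, and such a mixture uses finitely many channels. Protocols in which a user may speak several times are treated in the Appendix.
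\end{remark}

We will use the following standard estimates.

\begin{lemma}\label{lem:facts}
(a) If some test between $p$ and $q$ has both error probabilities at most $\delta$, then their overlap is at most $2\delta$, $\rho(p,q)\le e^{-L/10}$, and $\KL(p\|q)\ge L/3$.

\noindent(b) If $p\le\Lambda q$ pointwise, where $\Lambda\ge1$, then $\KL(p\|q)\le6\sqrt\Lambda\,d(p,q)$.
\end{lemma}
\begin{proof}
(a) The overlap is the least possible sum of the two errors. Data processing gives $\rho(p,q)\le2\sqrt{\delta(1-\delta)}$. This is at most $\delta^{1/10}$, because $4\delta^{4/5}(1-\delta)$ increases on $(0,1/4]$ and is less than $1$ at $1/4$. Data processing also gives
\[
\KL(p\|q)\ge(1-2\delta)\ln\tfrac{1-\delta}{\delta}\ge\tfrac12\big(L-\ln\tfrac43\big)\ge L/3 .
\]
(b) Put $u=\sqrt{p(s)/q(s)}$ on the support of $q$. Then $\KL(p\|q)=\sum_sq(s)(2u^2\ln u-u^2+1)$. Since $\ln u\le u-1$, the bracket is at most $(2u+1)(u-1)^2\le3\sqrt\Lambda(u-1)^2$. Finally, $\sum_sq(s)(u-1)^2=2d(p,q)$.
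\end{proof}

We begin with the negative result.

\begin{theorem}\label{thm:lower}
We have $\Gamma_{\rm bud}(m,\delta)=\Omega(m\min\{m,\sqrt L\})$ and $\Gamma_{\rm exp}(m,\delta)=\Omega(mL)$. Both bounds hold even if the design is drawn at random and is charged its expected cost.
\end{theorem}
\begin{proof}
Let $q$ be the largest power of two that is at most $\min\{m,2\sqrt L\}$. Then $q\ge2$, $q\ge\frac12\min\{m,\sqrt L\}$, and $L\ge q^2/4$. Partition $\Theta$ into $\lfloor m/q\rfloor\ge m/(2q)$ groups of size $q$ and some singletons. One source, of cost $1$, reveals the part that contains the state.

In addition, there is a source for every subset $A$ of a group such that $|A|\ge2$ is a power of two. It returns a uniformly random subset of $A$ of size $|A|/2$, conditioned to contain the true state if that state lies in $A$. Its cost is $|A|/q$ if $|A|\ge4$, and $1$ if $|A|=2$.

A policy can find the group and then halve the set of candidates until one remains. It never errs, and it spends at most $1+(1+\frac12+\cdots)+1=4$. Hence $\OPT_{\rm bud}\le4$.

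Now consider a $\delta$-accurate random design. Fix a group, and let $\tau$ be the expected amount spent on its subset sources. For distinct states $u,v$ in this group, the overlap of the two likelihoods of source $A$ equals
\[
1\ \text{ if }|A\cap\{u,v\}|=0,\qquad \frac12\ \text{ if }|A\cap\{u,v\}|=1,\qquad \frac{|A|/2-1}{|A|-1}\ \text{ if }u,v\in A .
\]
It is therefore at least $1/3$ unless $A=\{u,v\}$. The source that reveals the group has overlap $1$.

Suppose that $\tau\le q^2/32$, and choose $\{u,v\}$ uniformly from the group, independently of the design. The design contains the source $\{u,v\}$ with probability at most $\tau/\binom q2\le1/8$. Every source $A$ costs at least $|A|/q$, so the expected number of queries whose set meets $\{u,v\}$ is at most $2\tau$. This number exceeds $16\tau$ with probability at most $1/8$.

Given the design, the sum of the errors under $u$ and $v$ is at least the overlap of their joint likelihoods. Averaging gives $2\delta\ge\frac34\,3^{-16\tau}$. Thus $16\tau\ln3\ge L-\ln\frac83\ge L/4$, and $\tau\ge L/71\ge q^2/284$. The bound $\tau\ge q^2/284$ also holds when $\tau>q^2/32$. Summing over the groups shows that the expected cost is at least $mq/568$, which proves the first claim.

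For the second claim, use groups of size two and the same group-revealing source. Each group has one further source, of cost $1$. If the state is in that group, the source returns the state with probability $1/2$. In all other cases it returns a blank. Repeating the appropriate source until it answers gives $\OPT_{\rm exp}\le3$. If a design queries this source $\tau$ times in expectation, Jensen's inequality gives $2\delta\ge2^{-\tau}$, and so $\tau\ge L/2$. The expected cost is therefore at least $\lfloor m/2\rfloor L/2$.
\end{proof}

\section{Coverage and Greedy Algorithms for the Adaptivity Gap Problem}
In this section, we first replace the error requirements by covering constraints, one for each possible true state. We then extract from any accurate policy a fractional solution that makes rapid progress on these constraints. For a design $\I$, define
\[
\rho_\I(\theta,\theta')\triangleq\prod_{i\in\I}\rho_i(\theta,\theta'),\qquad
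N_\theta(\I)\triangleq\sum_{\theta'\ne\theta}\rho_\I(\theta,\theta').
\]
If all multiplicities in $\I$ tend to infinity, $N_\theta(\I)$ tends to the number of other states that are observationally equivalent to $\theta$. Thus $m-1-N_\theta$ is a finite-sample version of the coverage function of \cite{yms} with a uniform prior. Its marginal gains are
\begin{equation}\label{eq:marginal}
N_\theta(\I)-N_\theta(\I+i)=\sum_{\theta'\ne\theta}\rho_\I(\theta,\theta')\,d_i(\theta,\theta').
\end{equation}
They are nonnegative, and they do not increase as $\I$ grows.

\begin{lemma}\label{lem:error}
With design $\I$, the maximum likelihood rule errs under state $\theta$ with probability at most $N_\theta(\I)$.
\end{lemma}
\begin{proof}
Let $\ell_\I$ be the joint likelihood. An error on outcome $\omega$ requires $\ell_\I(\omega|\theta')\ge\ell_\I(\omega|\theta)$ for some $\theta'\ne\theta$. In that case $\ell_\I(\omega|\theta)\le\sqrt{\ell_\I(\omega|\theta)\ell_\I(\omega|\theta')}$. Sum over $\omega$ and $\theta'$.
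\end{proof}

\begin{definition}\label{def:cert}
Given vectors $x^\eta\in\mathbb R^n_{\ge0}$ for $\eta\in\Theta$, write $D^\eta(\theta,\theta')\triangleq\sum_ix^\eta_id_i(\theta,\theta')$. For $B>0$ and $\kappa\ge c>0$, the vectors form a \emph{$(B,c,\kappa)$-certificate} if $\sum_ih_ix_i^\eta\le B$ for all $\eta$, and
\begin{align}
D^\theta(\theta,\theta')&\ge\kappa&&\text{for all distinct }\theta,\theta',\label{eq:pair}\\
D^\eta(\theta,\theta')+D^\theta(\theta',\eta)+D^{\theta'}(\eta,\theta)&\ge c&&\text{for all distinct }\theta,\theta',\eta.\label{eq:triple}
\end{align}
\end{definition}

In \eqref{eq:triple}, each pair is measured with the vector of the \emph{third} state. A policy should satisfy such an inequality because it behaves alike under all three states until it has begun to separate some two of them. The next lemma makes this precise.

\begin{lemma}\label{lem:cert}
Consider a $\delta$-accurate policy with expected cost at most $B$ under every state. Let $x_i^\theta$ be its expected number of queries to source $i$ under state $\theta$.

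\noindent(a) These vectors form a $(B,\frac1{16},\frac1{16})$-certificate.

\noindent(b) If $\ell_i(s|\theta)\le\Lambda\ell_i(s|\theta')$ for all $i,s,\theta,\theta'$, then \eqref{eq:pair} also holds with $\kappa=L/(18\sqrt\Lambda)$.
\end{lemma}
\begin{proof}
A \emph{node} $v$ is a finite record of queries and observations, followed by the next action of the policy. At a query node, this action is a query to a source $i(v)$. At a terminal node, it is an output. Let $P_\theta(v)$ be the probability of reaching $v$ under $\theta$, so that $x_i^\theta=\sum_{v:i(v)=i}P_\theta(v)$. Fix $A\subseteq\Theta$ with $|A|\in\{2,3\}$, and define
\[
\Phi(v)\triangleq\Big(\sum_{\theta\in A}\frac1{P_\theta(v)}\Big)^{-1}.
\]
Here and below, such an expression is zero if one of the denominators is zero. Note that $\Phi(v)\le P_\eta(v)$ for every $\eta\in A$. The randomization of the policy does not depend on the state, and $\Phi$ is homogeneous of degree one in the probabilities. Hence a random choice of action preserves the total value of $\Phi$. In particular, the initial nodes have total value $1/|A|$.

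We first bound the loss in one query. Let $v$ be a query node with $\Phi(v)>0$, and let $i=i(v)$. The weights $w_\theta=\Phi(v)/P_\theta(v)$, $\theta\in A$, are positive and sum to one. For an observation $s$, put
\[
M_s=\sum_{\theta\in A}w_\theta\ell_i(s|\theta),\qquad
H_s=\Big(\sum_{\theta\in A}\frac{w_\theta}{\ell_i(s|\theta)}\Big)^{-1}.
\]
The children of $v$ have total value $\Phi(v)\sum_sH_s$, and $\sum_sM_s=1$.

Let $t_-$ and $t_+$ be the smallest and largest of the numbers $\ell_i(s|\theta)$, $\theta\in A$. We use the inequality $M_s-H_s\le(\sqrt{t_+}-\sqrt{t_-})^2$ of \cite{sm}. It is clear when $t_-=0$. Otherwise, we average the inequality $t+t_-t_+/t\le t_-+t_+$, which holds on $[t_-,t_+]$, and obtain
\[
M_s-H_s\le t_-+t_+-\frac{t_-t_+}{H_s}-H_s\le t_-+t_+-2\sqrt{t_-t_+}.
\]
Summing over $s$ shows that the loss from $v$ to its children is at most
\begin{equation}\label{eq:loss}
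2\Phi(v)\sum_{\{\theta,\theta'\}\subseteq A}d_{i(v)}(\theta,\theta').
\end{equation}
This also holds when $\Phi(v)=0$, since the children then have value zero.

We next bound the value of the terminal nodes. Replace every output outside $A$ by an element of $A$. This does not increase the error under any state in $A$. By the Cauchy--Schwarz inequality, $\Phi(v)\le\sum_{\theta\in A}u_\theta^2P_\theta(v)$ whenever $\sum_{\theta\in A}u_\theta=1$. If $|A|=2$, take $u_\theta=1/4$ for the output state and $3/4$ for the other. If $|A|=3$, take $1/7$ for the output state and $3/7$ for the others. Every error probability is at most $1/4$, so the total terminal value is at most
\[
2\Big(\frac34\cdot\frac1{16}+\frac14\cdot\frac9{16}\Big)=\frac38
\qquad\text{or}\qquad
3\Big(\frac34\cdot\frac1{49}+\frac14\cdot\frac9{49}\Big)=\frac9{49},
\]
respectively. In both cases, this is at most $1/|A|-1/8$.

The policy stops almost surely, because its expected cost is finite. The total value of the query nodes at depth $t$ therefore tends to zero as $t\to\infty$. Summing \eqref{eq:loss} over all query nodes yields
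\[
\sum_{\{\theta,\theta'\}\subseteq A}\ \sum_v\Phi(v)\,d_{i(v)}(\theta,\theta')\ge\frac1{16}.
\]
The inner sum is at most $D^\eta(\theta,\theta')$ for any $\eta\in A$. When $|A|=2$, choosing $\eta=\theta$ gives \eqref{eq:pair}. When $|A|=3$, choosing the third state for each pair gives \eqref{eq:triple}. This proves (a).

For (b), Wald's identity shows that the divergence between the laws of the complete run under $\theta$ and $\theta'$ equals $\sum_ix_i^\theta\KL(\ell_i(\cdot|\theta)\|\ell_i(\cdot|\theta'))$. By Lemma~\ref{lem:facts}, this quantity is at least $L/3$ and at most $6\sqrt\Lambda\,D^\theta(\theta,\theta')$.
\end{proof}

Given a certificate, define $X\triangleq\sum_\eta x^\eta$ and $D\triangleq\sum_\eta D^\eta$. Then $\sum_ih_iX_i\le mB$ and $D(\theta,\theta')=\sum_iX_id_i(\theta,\theta')$. The triple inequality prevents any state from having many close neighbors with respect to $D$.

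\begin{lemma}\label{lem:spread}
Consider a $(B,c,\kappa)$-certificate, a state $\theta$, and weights $w_{\theta'}\in[0,1]$ for $\theta'\ne\theta$ with sum $W$. Then
\[
\sum_{\theta'\ne\theta}w_{\theta'}D(\theta,\theta')\ge\frac c6\,W(W+5).
\]
\end{lemma}
\begin{proof}
First let $w$ be the indicator of a set $T$ of $j$ states, and put $A=T\cup\{\theta\}$. Keep only the terms $D^\eta$ with $\eta\in A$. Each pair in $A$ contributes two terms covered by \eqref{eq:pair}, and the remaining terms are grouped into triples. Hence
\[
\sum_{\{\zeta,\zeta'\}\subseteq A}D(\zeta,\zeta')\ge2c\binom{j+1}2+c\binom{j+1}3=\frac c6(j+1)j(j+5).
\]
We have $D(\zeta,\zeta')=\|y_\zeta-y_{\zeta'}\|_2^2$ for the vectors $y_\zeta=(\sqrt{X_i\ell_i(s|\zeta)/2})_{i,s}$. Let $\bar y$ be their mean over $A$. The left side above equals
\[
(j+1)\sum_{\zeta\in A}\|y_\zeta-\bar y\|_2^2\le(j+1)\sum_{\zeta\in A}\|y_\zeta-y_\theta\|_2^2=(j+1)\sum_{\theta'\in T}D(\theta,\theta').
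\]
This proves the claim for indicators. For general weights, apply it to $T=\{\theta':w_{\theta'}>U\}$ with $U$ uniform on $[0,1]$. Take expectations, and use $\E|T|=W$ and the convexity of $j\mapsto j(j+5)$.
\end{proof}

\subsection{Greedy Algorithm}
All our algorithms use one routine. Let $\psi$ be a nonnegative function on designs that does not increase when a source is added. The routine $\textsc{Greedy}(\psi,\I)$ repeats the following step while $\psi(\I)>1$: it adds to $\I$ a source $i$ that maximizes the ratio $(\psi(\I)-\psi(\I+i))/h_i$. It then returns $\I$.

We bound this maximum by averaging. For every nonzero $y\in\mathbb R_{\ge0}^n$,
\begin{equation}\label{eq:avg}
\max_i\frac{\psi(\I)-\psi(\I+i)}{h_i}\ge\frac{\sum_iy_i(\psi(\I)-\psi(\I+i))}{\sum_iy_ih_i}.
\end{equation}

\begin{lemma}\label{lem:rate}
Let $g$ be positive and nondecreasing on $[1,\infty)$. Suppose that the maximum ratio is at least $g(\psi(\I))$ whenever $\psi(\I)>1$. Starting from a value $\psi_0>1$, the routine terminates and spends at most
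\[
\frac1{g(1)}+\int_1^{\psi_0}\frac{dt}{g(t)}.
\]
\end{lemma}
\begin{proof}
Extend $g$ by setting $g(t)=g(1)$ on $[0,1]$. A step that lowers the value from $t_1$ to $t_2$ costs at most $(t_1-t_2)/g(t_1)\le\int_{t_2}^{t_1}dt/g(t)$. These integrals add up to at most $\int_0^{\psi_0}dt/g(t)$. Every step costs at least $\min_ih_i>0$, so there are finitely many steps.
\end{proof}

Algorithm~\ref{alg:one} first reduces the average of the functions $N_\theta$, and then treats the states one at a time. As in \cite{yms}, each state may have its own error bound.

\begin{algorithm}[h]
\caption{Greedy design}\label{alg:one}
\textbf{Input:} likelihoods, costs, and error bounds $R_\theta\in(0,1]$ for $\theta\in\Theta$\\
\textbf{Output:} a design $\I$
\begin{algorithmic}[1]
\State $\I\gets\textsc{Greedy}(\frac1m\sum_\theta N_\theta,\ \emptyset)$
\For{$\theta\in\Theta$}
\State $\I\gets\textsc{Greedy}(N_\theta/R_\theta,\ \I)$
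\EndFor
\State \textbf{return} $\I$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
Suppose that a $(B,c,\kappa)$-certificate exists. Then Algorithm~\ref{alg:one} returns a design with $N_\theta(\I)\le R_\theta$ for all $\theta$, and
\begin{equation}\label{eq:general}
h(\I)\le\frac{4mB}c+\frac B\kappa\Big(m+\sum_\theta\ln\frac1{R_\theta}\Big).
\end{equation}
In particular, if some $\frac14$-accurate policy has expected cost at most $B$ under every state, then
\begin{equation}\label{eq:special}
h(\I)\le80mB+16B\sum_\theta\ln\frac1{R_\theta}.
\end{equation}
\end{theorem}
\begin{proof}
Consider line 1, with $\psi=\frac1m\sum_\theta N_\theta$. We use \eqref{eq:marginal}, then Lemma~\ref{lem:spread} with the weights $\rho_\I(\theta,\theta')$, and then convexity. This gives
\[
\sum_iX_i\big(\psi(\I)-\psi(\I+i)\big)\ge\frac c{6m}\sum_\theta N_\theta(\I)\big(N_\theta(\I)+5\big)\ge\frac c6\psi(\I)\big(\psi(\I)+5\big).
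\]
By \eqref{eq:avg}, Lemma~\ref{lem:rate} applies with $g(t)=ct(t+5)/(6mB)$. Line 1 therefore spends at most
\[
\frac{6mB}c\Big(\frac16+\int_1^\infty\frac{dt}{t(t+5)}\Big)=\frac{mB}c\Big(1+\frac65\ln6\Big)\le\frac{4mB}c .
\]

Let $n_\theta$ be the value of $N_\theta$ when line 3 begins for state $\theta$. The functions $N_\theta$ never increase, so line 1 ensures that $\sum_\theta n_\theta\le m$. By \eqref{eq:marginal} and \eqref{eq:pair},
\[
\sum_ix_i^\theta\big(N_\theta(\I)-N_\theta(\I+i)\big)\ge\kappa N_\theta(\I).
\]
Thus Lemma~\ref{lem:rate} applies to $N_\theta/R_\theta$ with $g(t)=\kappa t/B$. If $n_\theta\le R_\theta$, line 3 spends nothing. Otherwise it spends at most
\[
\frac B\kappa\Big(1+\ln\frac{n_\theta}{R_\theta}\Big)\le\frac B\kappa\Big(n_\theta+\ln\frac1{R_\theta}\Big).
\]
Summing over $\theta$ proves \eqref{eq:general}. Each constraint $N_\theta\le R_\theta$ stays satisfied once it has been reached. Finally, \eqref{eq:special} follows from Lemma~\ref{lem:cert}(a).
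\end{proof}

\subsection{Truncated Greedy Algorithm}
A hard budget gives an additional property: each single pair of states can be separated to error $\delta$ at cost $O(B)$. Algorithm~\ref{alg:two} combines this with Lemma~\ref{lem:spread}.

For a pair $e=\{\theta,\theta'\}$, let $b_i(e)\triangleq-\ln\rho_i(e)\in[0,\infty]$ and $b_\J(e)\triangleq\sum_{i\in\J}b_i(e)$. We call $e$ \emph{active} if $b_\J(e)<L$. Following \cite{yms}, we truncate each requirement once it is met and add the results:
\[
\Psi(\J)\triangleq\sum_{e\text{ active}}\Big(2-\frac{b_\J(e)}L\Big).
\]
Every active pair contributes a number in $(1,2]$. Hence $\Psi(\J)\le1$ holds only when no pair is active.

\begin{algorithm}[h]
\caption{Truncated greedy design}\label{alg:two}
\textbf{Input:} likelihoods, costs, and $\delta$\\
\textbf{Output:} a design $\I+\J$
\begin{algorithmic}[1]
\State $\I\gets$ the output of Algorithm~\ref{alg:one} with $R_\theta=1$ for all $\theta$
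\State $\J\gets\textsc{Greedy}(\Psi,\ \emptyset)$
\State \textbf{return} $\I+\J$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:truncated}
Suppose that some $\delta$-accurate policy spends at most $B$ on every run. Then Algorithm~\ref{alg:two} returns a $\delta$-accurate design of cost at most
\[
\big(80+\min\{10m,\ 88\sqrt L\}\big)\,mB .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:special}, we have $h(\I)\le80mB$ and $N_\theta(\I)\le1$ for all $\theta$. When line 2 ends, every pair satisfies $\rho_\J(e)\le\delta$. Hence $N_\theta(\I+\J)\le\delta N_\theta(\I)\le\delta$, and accuracy follows from Lemma~\ref{lem:error}.

It remains to bound the cost of line 2. When source $i$ is added, an active pair either stays active and loses $b_i(e)/L$, or becomes inactive and loses more than $1$. Therefore
\begin{equation}\label{eq:gain}
\Psi(\J)-\Psi(\J+i)\ge\sum_{e\text{ active}}\min\Big\{\frac{b_i(e)}L,1\Big\}\ge\frac1L\sum_{e\text{ active}}d_i(e),
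\end{equation}
where the last step uses $d_i\le b_i$ and $d_i\le1\le L$. We derive two lower bounds on the maximum ratio.

The first is useful when many pairs are active. Let $k_\theta$ be the number of active pairs that contain $\theta$, so that $\sum_\theta k_\theta\ge\Psi(\J)$. Take the certificate from Lemma~\ref{lem:cert}(a). Lemma~\ref{lem:spread} gives
\[
\sum_{e\text{ active}}D(e)\ge\frac12\sum_\theta\frac{k_\theta^2}{96}\ge\frac{\Psi(\J)^2}{192m}.
\]
By \eqref{eq:gain} and \eqref{eq:avg} with $y=X$, the maximum ratio is at least $\Psi(\J)^2/(192Lm^2B)$.

For the second bound, fix one active pair $e$, and let $\beta=\max\{b_i(e)/h_i:h_i\le B\}$. We claim that $\beta\ge L/(10B)$, and we may assume that $\beta<\infty$. Consider a history that is reachable under both states of $e$ and leaves budget $B'$. The two conditional laws of the rest of the run have affinity at least $e^{-\beta B'}$. This follows by backward induction, since the policy has finite depth. Stopping gives affinity $1$, a query to source $i$ gives at least $\rho_i(e)e^{-\beta(B'-h_i)}\ge e^{-\beta B'}$, and a random choice of action averages these values.

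Applying this to the whole run and using Lemma~\ref{lem:facts}(a), we obtain $e^{-\beta B}\le e^{-L/10}$, as claimed. By the first inequality in \eqref{eq:gain}, the source that attains $\beta$ has ratio at least $\min\{\beta/L,1/B\}\ge1/(10B)$.

We can now apply Lemma~\ref{lem:rate} with $g(t)=\max\{1/(10B),\,t^2/(192Lm^2B)\}$ and $\psi_0=m(m-1)$. Since $1/g(1)\le\int_0^1dt/g(t)$, we get
\[
h(\J)\le B\int_0^{m(m-1)}\min\Big\{10,\frac{192Lm^2}{t^2}\Big\}\,dt\le B\min\big\{10m^2,\ 2\sqrt{1920L}\,m\big\}.
\]
As $2\sqrt{1920}<88$, the proof is complete.
\end{proof}

\begin{remark}
The certificate appears only in the analysis. Once the affinities have been tabulated, both algorithms use $O(nm^2)$ arithmetic operations for each query that they add to the design.
\end{remark}

\subsection{Interpretation of the Bounds}
We can now answer Problem~\ref{prob:gap}.

\begin{theorem}\label{thm:main}
For all $m\ge2$ and $0<\delta\le1/4$,
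\[
\Gamma_{\rm bud}(m,\delta)=\Theta\Big(m\min\big\{m,\sqrt{\ln(1/\delta)}\big\}\Big),\qquad
\Gamma_{\rm exp}(m,\delta)=\Theta\big(m\ln(1/\delta)\big).
\]
Moreover, if all likelihood ratios are at most $\Lambda$, then $\OPT_{\rm pre}\le(80+18\sqrt\Lambda)\,m\,\OPT_{\rm exp}$.
\end{theorem}
\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. The upper bound on $\Gamma_{\rm bud}$ is Theorem~\ref{thm:truncated}. The upper bound on $\Gamma_{\rm exp}$ follows from Lemma~\ref{lem:error} and \eqref{eq:special} with $R_\theta=\delta$. For the last claim, Lemma~\ref{lem:cert} allows us to take $c=\frac1{16}$ and $\kappa=\max\{\frac1{16},L/(18\sqrt\Lambda)\}$ in \eqref{eq:general}.
\end{proof}

At constant error, noise therefore changes the worst-case value of adaptivity by only a constant factor. No factor $\ln m$ appears because the progress in line 1 of Algorithm~\ref{alg:one} is quadratic in the average number of confusable states, so the integral in Lemma~\ref{lem:rate} converges.

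The square root comes from balancing two expenses. Spending about $KmB$ leaves about $L/K$ active pairs per state, and finishing these individually costs about $mBL/K$. The best choice is $K\approx\sqrt L$. In particular, a quadratic gap under hard budgets requires $\delta=e^{-\Omega(m^2)}$. We note that our lower bound for the square root uses unequal costs. The lower bounds $\Omega(m)$ for hard budgets and $\Omega(mL)$ for expected costs hold with unit costs, by using groups of size two.

\subsection{Examples: Privacy and Communication Constraints}
We return to the setting of Remark~\ref{rem:channels}. A channel $W$ is \emph{$\epsilon$-private} if $W(s|x)\le e^\epsilon W(s|x')$ for all $s,x,x'$. Let $n_{\rm non}$ and $n_{\rm seq}$ be the least numbers of users in $\delta$-accurate non-interactive and sequentially interactive protocols, respectively.

\begin{theorem}\label{thm:channels}
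Consider $m$ distinct distributions on a finite set, and let $0<\epsilon\le1$.

\noindent(a) For every family of channels, $n_{\rm non}=O(m\min\{m,\sqrt L\})\,n_{\rm seq}$.

\noindent(b) For $\epsilon$-private channels, $n_{\rm non}\le110\,m\,n_{\rm seq}$.

\noindent(c) For all $m$ and $\delta$, both for $\epsilon$-private channels and for one-bit channels, there are distributions with $n_{\rm non}=\Omega(m)\,n_{\rm seq}$.
\end{theorem}
\begin{proof}
Parts (a) and (b) follow from Theorem~\ref{thm:main}, with $\Lambda=e$ in (b).

For (c), we use a standard chi-square contraction argument (see \cite{act}). Let $k=\lfloor m/2\rfloor$ and $0<\alpha\le1/2$. Let $\nu$ be the uniform distribution on pairs $(y,z)\in[k]\times\{\pm1\}^k$. The state $(j,\sigma)\in[k]\times\{\pm1\}$ has density
\[
r_j(y)(1+\sigma\alpha z_j),\qquad r_j(y)=1-\tfrac1k+\mathbf 1[y=j]\in[\tfrac12,2],
\]
with respect to $\nu$. If $m$ is odd, add one state under which $y$ always takes a new value.

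Let $\gamma=\epsilon$ for private channels and $\gamma=1$ for one-bit channels. Binary randomized response with parameter $\gamma$ is allowed in either case. By applying it to the indicators of the values of $y$, an interactive protocol finds $j$, or recognizes the extra state, with error at most $\delta/2$. The number of users needed for this does not depend on $\alpha$. By Hoeffding's inequality, applying randomized response to $z_j$ then finds $\sigma$ with error at most $\delta/2$ using $O(L/(\alpha^2\gamma^2))$ users. For small enough $\alpha$, it follows that $n_{\rm seq}=O(L/(\alpha^2\gamma^2))$.

Now fix an allowed channel $W$. Put $w_s=W(s|\cdot)$ and $\bar w_s=\E_\nu w_s$, and omit outputs with $\bar w_s=0$. The resulting likelihoods satisfy
\[
\ell(s|j,\sigma)\ge\bar w_s/4,\qquad \ell(s|j,+)-\ell(s|j,-)=2\alpha\,\E_\nu[w_sr_jz_j].
\]
In $L^2(\nu)$, the functions $r_jz_j$ are orthogonal, have mean zero, and have squared norm at most $4$. We bound $\KL$ by the chi-square divergence and apply Bessel's inequality, which gives
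\[
\sum_{j=1}^k\KL\big(\ell(\cdot|j,+)\|\ell(\cdot|j,-)\big)\le64\alpha^2\sum_s\frac{\mathrm{Var}_\nu(w_s)}{\bar w_s}.
\]
For an $\epsilon$-private channel, $|w_s-\bar w_s|\le(e^\epsilon-1)\bar w_s$, so the last sum is at most $4\epsilon^2$. For a one-bit channel, $\mathrm{Var}_\nu(w_s)\le\bar w_s(1-\bar w_s)$, so it is at most $1$.

By Lemma~\ref{lem:facts}(a), a non-interactive protocol must accumulate divergence at least $L/3$ for each $j$. Hence $n_{\rm non}=\Omega(kL/(\alpha^2\gamma^2))$.
\end{proof}

\section{Conclusion}
We determined the adaptivity gap of multihypothesis testing, up to universal constants, for arbitrary costs and likelihoods and for both hard budgets and expected costs. The upper bounds come from covering, for every possible true state, the states that can be confused with it. An inequality on triples of states shows that greedy covering is fast whenever a cheap adaptive policy exists. The same argument bounds the value of interaction under privacy and communication constraints. Our results assume that sources can be queried repeatedly, and they do not address tests that can be performed only once.

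\section{Appendix}
\subsection{Extension to Fully Interactive Private Protocols}
Suppose that $B$ users hold independent samples from $p_\theta$. A \emph{fully interactive} protocol is a finite tree. At each internal node, either a public coin is tossed or a designated user sends a message. The message may depend on that user's sample, her private randomness and the transcript so far. A user may speak many times. The protocol is \emph{$\epsilon$-private} if changing one sample changes the probability of every transcript by a factor of at most $e^\epsilon$.

Such a protocol is not a policy, because it reuses samples. It nevertheless yields a certificate. We obtain one by changing the distribution of a single user at a time, a device taken from \cite{bgmnw}.

\begin{theorem}\label{thm:full}
Let $0<\epsilon\le1$. If a fully interactive $\epsilon$-private protocol with $B$ users is $\delta$-accurate, then there is a $\delta$-accurate non-interactive $\epsilon$-private protocol with $O(mB)$ users.
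\end{theorem}
\begin{proof}
Discard all nodes that are never reached. Given samples $\xi_1,\dots,\xi_B$, the probability of reaching a node $v$ has the form $\prod_uw_{u,v}(\xi_u)$. Along an edge of the tree, only one factor changes. Privacy implies that all factors are positive and that $w_{u,v}(\xi)\le e\,w_{u,v}(\xi')$. With $a_{u,v}(\theta)\triangleq\E_{\xi\sim p_\theta}w_{u,v}(\xi)$, we therefore have
\begin{equation}\label{eq:product}
P_\theta(v)=\prod_{u=1}^Ba_{u,v}(\theta),\qquad e^{-1}\le\frac{a_{u,v}(\theta)}{a_{u,v}(\theta')}\le e .
\end{equation}

For $\eta\in\Theta$ and $u\in[B]$, define a channel $(\eta,u)$ as follows. On input $\xi$, it simulates the protocol with user $u$ holding $\xi$ and all other users holding fresh samples from $p_\eta$. It outputs the transcript. This channel is $\epsilon$-private, and a single user can run it alone. We treat these channels as sources of unit cost. Let $x^\eta$ be the indicator vector of the $B$ channels $(\eta,u)$, $u\in[B]$.

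Let $V$ be any set of nodes that meets each root-to-leaf path exactly once. When the input has law $p_\theta$, the transcript of channel $(\eta,u)$ passes through $v\in V$ with probability
\[
\ell^V_{\eta,u}(v|\theta)=\frac{P_\eta(v)}{a_{u,v}(\eta)}\,a_{u,v}(\theta).
\]
The squared Hellinger distance between two of these laws is
\begin{equation}\label{eq:cut}
d^V_{\eta,u}(\theta,\theta')=\frac12\sum_{v\in V}\frac{P_\eta(v)}{a_{u,v}(\eta)}\Big(\sqrt{a_{u,v}(\theta)}-\sqrt{a_{u,v}(\theta')}\Big)^2 .
\end{equation}
By data processing, $\sum_ud^V_{\eta,u}(\theta,\theta')\le D^\eta(\theta,\theta')$. Write $P^V_\theta$ for the distribution $(P_\theta(v))_{v\in V}$. From \eqref{eq:product} and Lemma~\ref{lem:facts}(b) with $\Lambda=e$,
\begin{equation}\label{eq:klsum}
\KL(P_\theta^V\|P_{\theta'}^V)=\sum_u\KL\big(\ell^V_{\theta,u}(\cdot|\theta)\,\|\,\ell^V_{\theta,u}(\cdot|\theta')\big)\le10\sum_ud^V_{\theta,u}(\theta,\theta').
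\end{equation}
Taking $V$ to be the set of leaves and using Lemma~\ref{lem:facts}(a) proves \eqref{eq:pair} with $\kappa=L/30$.

To prove \eqref{eq:triple}, fix three states. Let $P_-(v)$ and $P_+(v)$ be the smallest and largest of their probabilities of reaching $v$. Stop each path at the first node with $P_+>2P_-$, or at its leaf if there is no such node. Let $V$ be the set of stopping nodes. By \eqref{eq:product}, one step changes any likelihood ratio by a factor of at most $e^2$. Hence $P_+\le2e^2P_-$ on $V$.

The nodes of $V$ with $P_+\le2P_-$ are leaves. At each of them, the output is wrong for at least two of the three states. The three error probabilities sum to at most $3/4$, so the sum of $P_-$ over these leaves is at most $3/8$. On the remaining nodes of $V$, we have $P_-\le P_+-P_-$. It follows that
\[
1\le\sum_{v\in V}P_+(v)\le\frac38+2\sum_{v\in V}\big(P_+(v)-P_-(v)\big).
\]
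The last sum equals the sum of the three pairwise total variation distances on $V$. Some pair $\theta,\theta'$ therefore has distance at least $5/48>1/10$. Pinsker's inequality gives $\KL(P^V_\theta\|P^V_{\theta'})\ge1/50$.

Let $\eta$ be the third state. On $V$, we have $P_\theta(v)/a_{u,v}(\theta)\le2e^3P_\eta(v)/a_{u,v}(\eta)$. Combining this with \eqref{eq:cut} and \eqref{eq:klsum} yields
\[
\frac1{50}\le10\sum_ud^V_{\theta,u}(\theta,\theta')\le20e^3\sum_ud^V_{\eta,u}(\theta,\theta')\le20e^3D^\eta(\theta,\theta').
\]
Thus the vectors $x^\eta$ form a $(B,c,L/30)$-certificate with $c=1/(1000e^3)$. By Lemma~\ref{lem:error} and Theorem~\ref{thm:greedy} with $R_\theta=\delta$, there is a $\delta$-accurate design of cost at most $4mB/c+30mB(1+L)/L=O(mB)$. Assigning one user to each channel in this design gives the required protocol.
\end{proof}

By Theorem~\ref{thm:channels}(c), the factor $m$ in Theorem~\ref{thm:full} cannot be improved.

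\end{document}
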